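# Horizon Dependence of the Smoothed Regret with Averaged Transitions in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under average smoothing, the *smoothed regret* evaluates an agent in an adversarial Markov Decision Process (MDP) on the running average of the transition models chosen so far. With revealed transitions and full feedback on the losses, the known bound is $\widetilde{\mathcal O}(L^{3/2}\sqrt T)$ for $T$ episodes of horizon $L$. We show that the exponent $3/2$ is necessary in wide MDPs and drops to $5/4$ in narrow ones. With $X\ge2$ states per layer, $A\ge2$ actions and $T\ge L$, the minimax smoothed regret against history-dependent comparators is
$$\widetilde\Theta\Big(\min\big\{L^{3/2},\ L^{5/4}X^{1/2}A^{1/4}\big\}\sqrt T\Big).$$
Against Markovian comparators, for $X\ge8$ and $T\ge L^2$, it is $\widetilde\Theta(L^{5/4}\sqrt{XT})$ when $L\ge X^4$ and $\widetilde\Theta(L^{3/2}\sqrt T)$ when $L\le X$. In between, our bounds differ by a factor of at most $\widetilde{\mathcal O}(L^{1/12})$. The upper bounds are attained efficiently, and the lower bounds hold for every learner. The gain is specific to averaging: other sequences of no larger variability force the exponent $3/2$ already at logarithmic width. Under bandit feedback on the losses, we show that the smoothed regret must grow linearly with the smoothed transition error.

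## 1 INTRODUCTION

In an episodic MDP with a fixed, known transition model and adversarial losses, mirror descent over occupancy measures has regret $\widetilde{\mathcal O}(L\sqrt T)$ under full feedback (Zimin & Neu, 2013). When the transitions are adversarial too, learning becomes computationally hard (Abbasi-Yadkori et al., 2013). This has motivated guarantees that degrade with a measure of how much the transitions change (Jin et al., 2023).

The paper *No-regret Learning with Revealed Transitions in Adversarial Markov Decision Processes*, henceforth NRT, isolates a part of the problem that remains tractable. It replaces the model $P_t$ of episode $t$ by an aggregate $\overline P_t$ of $P_1,\dots,P_t$, chiefly their average, and calls the regret in the resulting MDPs the *smoothed regret*. This quantity also has a direct meaning. Transitions in a Markov game are linear in the opponent's policy, so it is the actual regret against an opponent who averages its past policies state by state.

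NRT's algorithm, Smoothed Online Mirror Descent (SOMD), has smoothed regret $\widetilde{\mathcal O}(L^{3/2}\sqrt T)$ under average smoothing. The extra factor $\sqrt L$ comes from the simulation lemma: one averaging step moves each layer by $1/t$, so it can move a trajectory by $L/t$. NRT gives no lower bound, which leaves two questions. *Is learning in the running average harder than learning in a fixed model, and by how much?* Under bandit feedback, NRT's bound also has a term linear in the smoothed transition error, which it attributes to the bias of its loss estimator. *Could another estimator or algorithm remove that term?*

**Original Contributions.**

- In Section 3, we prove an *amortized simulation lemma*. Along any sequence of running averages, the factor $L$ in the simulation lemma can be replaced by the square root of the number of possible transitions.
- In Section 4, we deduce that a retuned SOMD has smoothed regret $\widetilde{\mathcal O}(L^{5/4}\sqrt{XT}+L^2)$ against Markovian comparators under full feedback. We also bound its regret against history-dependent comparators.
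- In Section 5, we prove lower bounds under full feedback. For large enough $T$, they match up to logarithms at all problem sizes against history-dependent comparators. Against Markovian comparators with $X\ge8$, they match if $L\ge X^4$, if $L\le X$, or if each state-action pair has boundedly many successors.
- In Section 6, we show that small variability alone does not give the improvement, and that the extra term under bandit feedback is unavoidable.

## 2 PROBLEM FORMULATION

**Notation and Definitions.** Logarithms are natural unless marked. The symbols $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(LXAT)$, and $\kappa\le1/4$ denotes a sufficiently small positive absolute constant. For nonnegative vectors, $D_\psi(v,q)=\sum(v\log(v/q)-v+q)$.

**Setting.** States are arranged in layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, each of size at most $X$ (the *width*). There are $A$ actions, and transitions go from one layer to the next. An *instance* is a sequence $(P_t,\ell_t)_{t\le T}$ of transition models and losses $\ell_t(x,a)\in[0,1]$, fixed in advance. It has *branching* $d$ if, for each $(x,a)$, at most $d$ states $x'$ have $P_t(x'|x,a)>0$ for some $t$. The choice $d=X$ imposes no restriction. Throughout, $L,T\ge4$, $A\ge2$ and $2\le d\le X$.

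**Interaction Protocol.** In episode $t$ the learner picks a policy $\pi_t$, runs it under $P_t$, and then observes $P_t$. Under *full feedback* it observes all of $\ell_t$. Under *bandit feedback* it observes only the losses on its trajectory. Feedback is full except in Theorem 6.2.

**Occupancy Measures.** Let $\Pi_{\mathsf M}$ be the Markovian policies. Let $\Pi_{\mathsf H}$ be the policies that may also use the earlier states and actions of the current episode. We write $\mathbb P^{P,\pi}$ for the law of a trajectory and $q^{P,\pi}(x,a,x')$ for the probability that it contains $(x,a,x')$.

We use two standard facts (Puterman, 2014). The set $\Delta(P)=\{q^{P,\pi}:\pi\in\Pi_{\mathsf H}\}$ is a polytope. Each $q\in\Delta(P)$ is the occupancy of the Markovian policy $\pi^q(a|x)\propto\sum_{x'}q(x,a,x')$.

**Learning Objectives.** Given smoothed models $\overline P_t=f_t(P_1,\dots,P_t)$, NRT defines the smoothed regret, the smoothed transition error and the smoothed transition variability:
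$$\overline{\mathcal R}_T(\pi^\circ)=\mathbb E\sum_{t=1}^T\langle q^{\overline P_t,\pi_t}-q^{\overline P_t,\pi^\circ},\ell_t\rangle,$$
$$\overline C=\sum_{t=1}^T\sum_{k<L}\max_{x\in\mathcal X_k,\,a}\|(\overline P_t-P_t)(\cdot|x,a)\|_1,\qquad \overline D=\sum_{t=2}^T\max_{x,a}\|(\overline P_t-\overline P_{t-1})(\cdot|x,a)\|_1 .$$
For $\bullet\in\{\mathsf M,\mathsf H\}$ and given $L,X,A,d,T$, we study
$$\mathfrak R_\bullet=\inf_{\text{learner}}\ \sup_{\text{instance}}\ \max_{\pi^\circ\in\Pi_\bullet}\overline{\mathcal R}_T(\pi^\circ).$$
NRT's benchmark is $\Pi_{\mathsf M}$. Our rates are expressed through
$$N_{\mathsf M}=\min\{L,\sqrt{LXd}\},\qquad N_{\mathsf H}=\min\{L,\sqrt{LXAd}\}.$$

## 3 AVERAGED MDPs AND AN AMORTIZED SIMULATION LEMMA

**Weighted Averaging.** Fix weights $w_t\ge1$ with $w_1=1$, and let
$$Z_t=\sum_{s\le t}w_s,\qquad \overline P_t=\frac1{Z_t}\sum_{s\le t}w_sP_s,\qquad \Lambda=1+\log Z_T.\tag{1}$$

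**Example 3.1** (Average Smoothing). *For $w_t=1$ we obtain the running average, and $\Lambda=1+\log T$.*

**Example 3.2** (Exponential Forgetting). *For $w_t=e^{(t-1)/m}$ the average remembers about $m$ episodes, and $\Lambda\le1+\log T+T/m$.*

**Movement of Trajectories.** Let $\delta_t(\pi)$ be the total variation distance between $\mathbb P^{\overline P_{t-1},\pi}$ and $\mathbb P^{\overline P_t,\pi}$. Coupling the two trajectories layer by layer gives the usual simulation lemma,
$$\delta_t(\pi)\le\frac L2\max_{x,a}\|(\overline P_t-\overline P_{t-1})(\cdot|x,a)\|_1.\tag{2}$$
For averages in a narrow MDP, this bound cannot be tight at every step.

**Lemma 3.1** (Amortized Simulation Lemma). *Under (1), every instance satisfies*
$$\sum_{t=2}^T\sup_{\pi\in\Pi_{\mathsf H}}\delta_t(\pi)\le2\Lambda N_{\mathsf H}.$$
*Moreover, $\sum_{t=2}^T\delta_t(\pi)\le2\Lambda N_{\mathsf M}$ for every deterministic $\pi\in\Pi_{\mathsf M}$.*

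The proof is in Appendix A. A step is large only if it puts mass on transitions that have so far been rare, and averaging makes those transitions less rare afterwards.

## 4 UPPER BOUNDS UNDER FULL FEEDBACK ON LOSSES AND REVEALED TRANSITIONS

**Algorithm Design.** We use NRT's SOMD and change only its learning rate. Let $u$ be uniform on the triples of each layer, $q_1=u$ and $\alpha=1/(T+1)$. In episode $t$, SOMD plays $\pi_t=\pi^{q_t}$ and then sets
$$\overline q_t=(1-\alpha)q_t+\alpha u,\qquad q_{t+1}=\arg\min_{q\in\Delta(\overline P_t)}\ \eta\langle q,\ell_t\rangle+D_\psi(q,\overline q_t).$$

**Smoothed Regret Analysis.** Write $\iota=\log(X^2A(T+1))$.

**Lemma 4.1** (Path-Length Bound). *For any smoothing functions and any $\pi^\circ\in\Pi_{\mathsf H}$, SOMD satisfies*
$$\overline{\mathcal R}_T(\pi^\circ)\le\frac{\eta LT}2+\frac{L\iota}{\eta}\Big(2+\sum_{t=2}^T\delta_t(\pi^\circ)\Big)+L\Big(2+\sum_{t=2}^T\delta_t(\pi_t)\Big).$$

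**Theorem 4.2** (Smoothed-Regret Bound under weighted averaging). *Assume (1), let $\bullet\in\{\mathsf M,\mathsf H\}$, and set $\eta=\sqrt{8\iota\Lambda N_\bullet/T}$. For every $\pi^\circ\in\Pi_\bullet$, SOMD satisfies*
$$\overline{\mathcal R}_T(\pi^\circ)\le3L\sqrt{\iota\Lambda N_\bullet T}+4L\Lambda N_{\mathsf H}.$$
*In particular, $\mathfrak R_{\mathsf H}\le7L\sqrt{\iota\Lambda N_{\mathsf H}T}$.*

Both proofs are in Appendix A. Under average smoothing, replacing $N_{\mathsf M}$ and $N_{\mathsf H}$ by their upper bound $L$ recovers NRT's Corollary 4.2 up to constants. Against Markovian comparators, the leading term improves whenever $Xd\ll L$.

## 5 LOWER BOUNDS UNDER FULL FEEDBACK ON LOSSES AND REVEALED TRANSITIONS

All our lower bounds hold even if the learner may play history-dependent policies and knows $P_1,\dots,P_T$ in advance.

**Gadgets.** A *gadget* specifies the first $L_0\le L/2$ steps of all the models $P_t$, and its layer $L_0$ consists of two states $+1$ and $-1$. We call $L_0$ its length. Let $I_1,\dots,I_K$ be disjoint sets of episodes. A policy class *controls* these sets if, for every $\sigma\in\{\pm1\}^K$, it contains a policy $\pi_\sigma$ such that
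$$\mathbb P^{\overline P_t,\pi_\sigma}(x_{L_0}=\sigma_j)\ge3/4\qquad\text{for all }j\text{ and all }t\in I_j .$$
A *switch* is a state from which one action leads to $-1$ and all other actions lead to $+1$.

**Lemma 5.1** (From Control to Regret). *If $\Pi_\bullet$ controls $K$ sets of $n$ episodes each, then $\mathfrak R_\bullet\ge LK\sqrt n/12$.*

The proof is in Appendix D. The *trivial gadget*, in which $x_0$ is a switch, gives $\mathfrak R_\bullet\ge L\sqrt T/12$.

**Instance Design.** We give each episode a *label* in $\{-1,0,\dots,J-1\}$, where $-1$ is called blank, and let the label determine $P_t$. Let $\nu_t$ be the empirical distribution of the first $t$ labels. Under average smoothing, a trajectory of $\overline P_t$ is generated by drawing an independent label from $\nu_t$ at every layer and following that label's model.

For $J\le T/4$, set $n=\lfloor T/(4J)\rfloor\ge T/(8J)$. The first $2nJ$ episodes are blank. Then the labels $0,\dots,J-1$ are used in order, for $2n$ episodes each, and any remaining episodes are blank. Let $I_j$ be the last $n$ episodes with label $j$. For $t\in I_j$,
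$$\nu_t(j')=0\ \text{ for }j'>j,\qquad \frac1{4J}\le\nu_t(j')\le\frac1J\ \text{ for }0\le j'\le j.\tag{3}$$
By Lemma 5.1,
$$\text{if }\Pi_\bullet\text{ controls at least }J/4\text{ of the sets }I_j,\quad\text{then}\quad\mathfrak R_\bullet\ge L\sqrt{JT}/136.\tag{4}$$
So the gadget must find the largest label in the support of $\nu_t$, using one sample per layer and few states.

**Example 5.1** (Width Four). *Use an idle state, a holding state and the absorbing states $\pm1$. For $j'=J-1,\dots,0$ in turn, spend $8J$ layers in which label $j'$ moves idle to holding, followed by one layer in which holding is a switch. Finally, send idle to $+1$. For $t\in I_j$, the blocks $j'>j$ do nothing, and block $j$ reaches its switch with probability at least $1-e^{-2}$. The length is at most $10J^2$. Taking $J=\lfloor\sqrt{L/20}\rfloor$ gives $\mathfrak R_{\mathsf M}=\Omega(L^{5/4}\sqrt T)$ for $X\ge4$ and $T\ge L\ge20$.*

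**Smoothed Regret Analysis.** The next two theorems give the dependence on the other parameters.

**Theorem 5.2** (Lower Bound for history-dependent comparators). *Under average smoothing, for $T\ge L$,*
$$\mathfrak R_{\mathsf H}=\Omega\big(L\sqrt{N_{\mathsf H}T}\,/\log^{3/2}(LX)\big).$$

**Theorem 5.3** (Lower Bound for Markovian comparators). *Under average smoothing, for $X\ge8$ and $T\ge L$,*
$$\mathfrak R_{\mathsf M}=\Omega\Big(L\sqrt{\min\{N_{\mathsf M},\,L^{2/3}X^{1/3}\}\,T}\,/\log L\Big).$$

The full proofs are in Appendices B and C. The second is the harder one, because all memory must be stored in the state.

*Proof Sketch.* Write a label as three digits $(c,i,s)$. A state that holds the leading digit $c$ can watch $r$ values of the middle digit $i$ at once. There is no room to store both digits, so on seeing a candidate $i$ the trajectory stores $i$ and forgets $c$. It then waits for a block of layers reserved for that candidate. There the layer index remembers $i$, and the state is free to relearn $c$ and test the candidate. A false candidate at distance $k$ from the true digit is discarded after $\mathcal O(r/k)$ tests on average. Summing over $k$, false candidates cost only a logarithmic factor. $\square$

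**Corollary 5.4** (Minimax Rates under average smoothing). *For $T\ge L$, we have $\mathfrak R_{\mathsf H}=\widetilde\Theta(L\sqrt{N_{\mathsf H}T})$. For $X\ge8$ and $T\ge L^2$, we have $\mathfrak R_{\mathsf M}=\widetilde\Theta(L\sqrt{N_{\mathsf M}T})$ if $L\ge Xd^3$, if $L\le X$, or if $d=\mathcal O(1)$. In the remaining cases with $X\ge 8$ and $T\ge L^2$, the bounds on $\mathfrak R_{\mathsf M}$ differ by a factor of at most $\widetilde{\mathcal O}(L^{1/12})$.*

*Proof.* Combine Theorems 4.2, 5.2 and 5.3, noting that $LN_{\mathsf H}\le L\sqrt T$ for $T\ge L^2$. In each of the three cases, $N_{\mathsf M}=\mathcal O(L^{2/3}X^{1/3})$. In general, $N_{\mathsf M}/(L^{2/3}X^{1/3})\le\min\{(L/X)^{1/3},X^{2/3}L^{-1/6}\}\le L^{1/6}$. $\square$

Setting $d=X$ gives the rates in the abstract. The same quantity determines how long the memory of an exponential average must be for learning to be possible.

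**Theorem 5.5** (Minimax Rate under exponential forgetting). *In Example 3.2, let $m\ge2$ be an integer with $2m\log(8L)\le T\le2^{L/4-2}$. Then*
$$\mathfrak R_{\mathsf H}=\widetilde\Theta\big(LT\min\{1,\sqrt{N_{\mathsf H}/m}\}\big).$$

For fixed $X$ and $A$, the critical memory is therefore about $\sqrt L$ episodes, whereas (2) would suggest $L$. The proof is in Appendix B.

## 6 LOWER BOUNDS FOR GENERIC SMOOTHING FUNCTIONS AND FOR BANDIT FEEDBACK

**Generic Smoothing Functions.** NRT's full-feedback analysis uses only that the running average moves slowly, with $\overline D\le2\log T$. This property alone cannot give Theorem 4.2.

**Theorem 6.1** (Minimax Rate under small variability). *Let $\overline P_t=P_t$, and restrict to instances with $\overline D\le D$, where $0<D\le1$. If $X\ge\log_2L+3$ and $T\ge L$, then both $\mathfrak R_{\mathsf M}$ and $\mathfrak R_{\mathsf H}$ are $\widetilde\Theta(L\sqrt{(1+LD)T})$.*

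At logarithmic width with $A=d=2$, variability $1$ thus costs $\widetilde\Theta(L^{3/2}\sqrt T)$, while the running average costs $\widetilde\Theta(L^{5/4}\sqrt T)$.

**Bandit Feedback on Losses.** The term $L\overline C$ in NRT's Corollary 5.2 is necessary for every learner.

**Theorem 6.2** (Lower Bound under bandit feedback). *Assume average smoothing and bandit feedback. For every positive even $C\le T$ and every learner, there is an instance of width $2$ with $C/2\le\overline C\le C$ on which $\max_{\pi^\circ\in\Pi_{\mathsf M}}\overline{\mathcal R}_T(\pi^\circ)\ge(L-1)\overline C/4$.*

Both proofs are in Appendix D.

## 7 RELATED WORKS

**Adversarial MDPs.** The smoothed regret, its two indices and SOMD are due to NRT. Exponential weights over Markovian policies (Abbasi-Yadkori et al., 2013) applies to any sequence of models and gives $\widetilde{\mathcal O}(L^{3/2}\sqrt{XT})$, again with exponent $3/2$. Schlisselberg et al. (2026) give lower bounds for unrestricted transitions and study MDPs with few adversarial layers. Wang et al. (2026) show that, under bandit feedback with hidden adversarial transitions, the minimax regret against history-dependent policies is exponential in the horizon. These lower bounds do not require the models to be running averages. We know of no earlier lower bound for average smoothing beyond the fixed-model rate.

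**Tracking and Dynamic Regret.** The mixing step of SOMD is that of Fixed Share (Herbster & Warmuth, 1998). Our proof of Lemma 4.1 follows the tracking analysis of Cesa-Bianchi et al. (2012). Zhao et al. (2022) prove similar path-length bounds for changing policies in a fixed MDP. Lemma 5.1 adapts the standard random-sign argument (Cesa-Bianchi & Lugosi, 2006). Our new task is to make a *fixed* policy behave like a changing one.

**Simulation Lemmas.** Inequality (2) goes back to Kearns & Singh (2002), and Kakade & Langford (2002) use its analogue for mixtures of policies. Comparing trajectories through information divergences is common (e.g., Foster et al., 2021). Lemma 3.1 combines that idea with a counting argument like those used for visit counts (Jaksch et al., 2010).

**Estimation with Limited Memory.** Our gadgets estimate the endpoint of a distribution with few states; Berg et al. (2024) survey related problems. The closest is the coin problem for branching programs (Brody & Verbin, 2010; Braverman et al., 2021), in which a bias is estimated. We use no results from this literature.

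## 8 DISCUSSION AND CONCLUSIONS

Under full feedback and for $T\ge L^2$, learning in the running average is polynomially harder in the horizon than learning in a fixed model. Up to logarithms, the extra factor is $L^{1/4}$ for constant $X\ge4$ and constant $A$, and it is $L^{1/2}$ for $X\ge L$.

Two limitations remain. For Markovian comparators with unrestricted branching, we have not determined the rate when $L^{1/4}<X<L$. Also, the lower bounds of Section 5 concern the smoothed regret. They do not show that the same term is needed in a bound on the ordinary regret that already includes $L\overline C$.

## A THEORETICAL ANALYSIS OF THE UPPER BOUNDS

### A.1 MAIN RESULTS

*Proof of Theorem 4.2.* A trajectory visits each state at most once, so the total loss of a Markovian policy is affine in each $\pi(\cdot|x)$ separately. For $\bullet=\mathsf M$ we may therefore take $\pi^\circ$ deterministic. Lemmas 3.1 and 4.1 give
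$$\overline{\mathcal R}_T(\pi^\circ)\le\frac{\eta LT}2+\frac{4L\iota\Lambda N_\bullet}\eta+4L\Lambda N_{\mathsf H}=L\sqrt{8\iota\Lambda N_\bullet T}+4L\Lambda N_{\mathsf H}.$$
For the last claim, if $\Lambda N_{\mathsf H}\le T$, the second term is at most $4L\sqrt{\Lambda N_{\mathsf H}T}$. Otherwise the trivial bound $LT$ suffices. $\square$

### A.2 AUXILIARY LEMMAS

*Proof of Lemma 3.1.* Let $\lambda_t=w_t/Z_t$. Then $\overline P_t=(1-\lambda_t)\overline P_{t-1}+\lambda_tP_t$ and $\sum_{t\ge2}\lambda_t\le\log Z_T\le\Lambda$. By (2), $\delta_t(\pi)\le L\lambda_t$, so both sums are at most $L\Lambda$.

Let $\mathcal E$ be the set of triples $e=(x,a,x')$ that have positive probability in some $P_t$, so $|\mathcal E|\le LXAd$. For the second claim, keep only the triples with $a=\pi(x)$, so $|\mathcal E|\le LXd$. With $0/0=0$, define
$$G_t=\sum_{e\in\mathcal E}P_t(e)^2/\overline P_t(e).$$

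We claim that $\delta_t(\pi)\le2\lambda_t\sqrt{G_t}$. Cauchy–Schwarz applied to any one pair $(x,a)$ shows that $G_t\ge1$, so the claim is trivial if $\lambda_t>1/2$. Otherwise, fix $(x,a)$ and write $p_t,\overline p_t$ for its next-state distributions. Since $\overline p_t-\overline p_{t-1}=\frac{\lambda_t}{1-\lambda_t}(p_t-\overline p_t)$ and $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(\overline p_{t-1}\|\overline p_t)\le4\lambda_t^2\sum_{x'}\frac{(p_t(x')-\overline p_t(x'))^2}{\overline p_t(x')}\le4\lambda_t^2\sum_{x'}\frac{p_t(x')^2}{\overline p_t(x')}.$$
By the chain rule, $\mathrm{KL}(\mathbb P^{\overline P_{t-1},\pi}\|\mathbb P^{\overline P_t,\pi})$ is the sum of these divergences weighted by the visit probabilities, which are at most one. It is therefore at most $4\lambda_t^2G_t$, and Pinsker's inequality proves the claim.

Now fix $e$ and let $n_t=\sum_{s\le t}w_sP_s(e)=Z_t\overline P_t(e)$. Since $w_t\ge1$, we have $P_t(e)\le\min\{1,n_t\}$. Hence
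$$\lambda_t\frac{P_t(e)^2}{\overline P_t(e)}=P_t(e)\,\frac{n_t-n_{t-1}}{n_t}\le\frac{n_t-n_{t-1}}{\max\{1,n_t\}}\le\int_{n_{t-1}}^{n_t}\frac{dy}{\max\{1,y\}}.$$
As $n_T\le Z_T$, these terms sum over $t$ to at most $\Lambda$. Thus $\sum_t\lambda_tG_t\le|\mathcal E|\Lambda$, and Cauchy–Schwarz gives $\sum_{t\ge2}2\lambda_t\sqrt{G_t}\le2\Lambda\sqrt{|\mathcal E|}$. $\square$

*Proof of Lemma 4.1.* Let $v_t=q^{\overline P_t,\pi^\circ}\in\Delta(\overline P_t)$ and $\tilde q=\overline q_te^{-\eta\ell_t}$, entrywise. The point $q_{t+1}$ is the $D_\psi$-projection of $\tilde q$ onto $\Delta(\overline P_t)$. The Pythagorean inequality and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give
$$D_\psi(v_t,q_{t+1})\le D_\psi(v_t,\tilde q)\le D_\psi(v_t,\overline q_t)+\eta\langle v_t-\overline q_t,\ell_t\rangle+\eta^2L/2 .$$
Put $z_t=-\log\overline q_t$, whose entries lie in $[0,\iota]$. Both $q_{t+1}$ and $\overline q_t$ have total mass $L$, and $q_{t+1}\le(1+1/T)\overline q_{t+1}$. Therefore
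$$\eta\langle\overline q_t-v_t,\ell_t\rangle\le\langle v_t,z_t-z_{t+1}\rangle+L/T+\eta^2L/2 .$$
The sum of $z_t$ along a trajectory lies in $[0,L\iota]$. Summation by parts then yields
$$\sum_t\langle v_t,z_t-z_{t+1}\rangle\le\langle v_1,z_1\rangle+\sum_{t\ge2}\langle v_t-v_{t-1},z_t\rangle\le L\iota\Big(1+\sum_{t\ge2}\delta_t(\pi^\circ)\Big).$$
Since $\iota\ge1$, this bounds $\sum_t\langle\overline q_t-v_t,\ell_t\rangle$ by the first two terms of the lemma.

It remains to pass from $\overline q_t$ to $q^{\overline P_t,\pi_t}$. First, $\sum_t\langle q_t-\overline q_t,\ell_t\rangle\le\alpha LT\le L$. Second, $\langle q^{\overline P_t,\pi_t}-q_t,\ell_t\rangle$ is at most $L$ for $t=1$. For $t\ge2$ it is at most $L\delta_t(\pi_t)$, because $q_t=q^{\overline P_{t-1},\pi_t}$. $\square$

## B THEORETICAL ANALYSIS WITH HISTORY-DEPENDENT COMPARATORS

### B.1 MAIN RESULTS

Let $J^\star=\max\{1,\lfloor\kappa N_{\mathsf H}/\log^3(LX)\rfloor\}\le L/4$. Both theorems use Lemma B.1 below.

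*Proof of Theorem 5.2.* Use the labels of Section 5 and the gadget of Lemma B.1 with $J=J^\star$. The policy $\pi_\sigma$ computes the estimate $\hat\jmath$ and selects $\sigma_{\hat\jmath}$ at the final switch. By (3), $\Pi_{\mathsf H}$ controls all $J$ sets, and (4) applies. $\square$

*Proof of Theorem 5.5.* The upper bound follows from Theorem 4.2, Example 3.2 and the trivial bound $LT$.

For the lower bound, let $J=\min\{J^\star,\lfloor m/2\rfloor\}$ and $n=\lfloor m/(2J)\rfloor\ge m/(4J)$. Split time into $G\ge T/(4m\log(8L))$ epochs of $\lceil m\log(8L)\rceil+m$ episodes. Leftover episodes repeat the last model. Each epoch is blank except for its last $2nJ\le m$ episodes, which carry the labels $0,\dots,J-1$ for $2n$ episodes each. Let $I_{g,j}$ be the last $n$ episodes of label $j$ in epoch $g$.

Every model of epoch $g$ first forces the trajectory to spell $g$ in binary, and then runs the gadget of Lemma B.1. The prefix has width $2$ and length at most $\lceil\log_2T\rceil+1\le L/4$.

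Under $\overline P_t$, each layer independently follows the model of an episode $s\le t$ drawn with probability $w_s/Z_t$. Fix $t\in I_{g,j}$, and let $U\ge m\log(8L)$ be the position of $t$ in its epoch. Earlier epochs have total probability $Z_{t-U}/Z_t\le e^{-U/m}\le1/(8L)$. So, with probability at least $7/8$, all draws come from epoch $g$.

Conditionally on this event, the labels are independent and identically distributed, and none exceeds $j$. Since $Z_t\le(m+1)w_t$, label $j$ has probability at least $ne^{-1}/(m+1)\ge1/(20J)$. A policy therefore recovers $(g,j)$ with probability at least $(7/8)^2>3/4$, so $\Pi_{\mathsf H}$ controls all $GJ$ sets. Lemma 5.1 gives
$$\mathfrak R_{\mathsf H}\ge LGJ\sqrt n/12=\Omega\big(LT\sqrt{J/m}\,/\log L\big).\qquad\square$$

### B.2 AUXILIARY LEMMAS

**Lemma B.1** (Reading the Largest Label). *For every $J\le J^\star$ there are a gadget of length at most $L/4$, width $X$ and branching $d$, ending in a single switch, and a history-dependent policy with the following property. Suppose the labels are drawn independently from a law $\nu$ supported on $\{-1,\dots,j\}$, where $0\le j<J$ and $\nu(j)\ge1/(20J)$. Then, before the switch, the policy computes an estimate $\hat\jmath\in\{0,\dots,J-1\}$ that equals $j$ with probability at least $7/8$.*

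*Proof.* For $J=1$ use the trivial gadget. Otherwise let $h=\lfloor\log_2X\rfloor$ and $M=2^hA\ge XA/2$.

A *query* takes $h+2$ steps. From a root state, the actions steer down a binary tree of depth $h$. The leaf and the action taken there encode an index $p\in\{0,\dots,M-1\}$ of the policy's choice. The label $j'$ drawn at that step sends the trajectory to the answer state $g_p(j')\in\{0,\dots,d-1\}$, where $g_p$ is a nondecreasing function fixed by the gadget. All answer states lead to the next root.

A *test* repeats a query $R=\lceil20J\log(16J)\rceil$ times with the same $p$ and takes the largest answer. It returns $g_p(j)$ if label $j$ is drawn at least once at the leaves. This fails with probability at most $1/(16J)$.

Let $\theta_p=p\lceil J/M\rceil$. The first $\lceil\log_2J\rceil$ tests use $g_p(j')=\mathbb 1\{j'\ge\theta_p\}$. By binary search, the policy finds the largest $p$ with $\theta_p\le j$, which is less than $\min\{M,J\}$. For this $p$ we have $j-\theta_p\le J/M$.

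The next $S=\lceil J/(M(d-1))\rceil$ tests, indexed by $s=0,\dots,S-1$, use the function $j'-\theta_p-s(d-1)$ clipped to $[0,d-1]$. Their results add up to $j-\theta_p$, which determines $j$.

There are at most $2J$ tests, so all succeed with probability at least $7/8$. Including the final switch, the length is
$$(\lceil\log_2J\rceil+S)R(h+2)+1=\mathcal O\Big(\Big(J+\frac{J^2}{XAd}\Big)\log^3(LX)\Big).$$
This is at most $L/4$ for small enough $\kappa$. $\square$

## C THEORETICAL ANALYSIS WITH MARKOVIAN COMPARATORS

### C.1 MAIN RESULTS

*Proof of Theorem 5.3.* Let $L'=\kappa L/\log^2L$. If $L'<1$, the trivial gadget suffices. Otherwise set
$$W=\lfloor\min\{X/4,L'\}\rfloor,\qquad r=\lfloor\min\{d-1,\,X/4,\,(L'/W)^{1/3}\}\rfloor,\qquad b=\lfloor\sqrt{L'/(Wr)}\rfloor .$$
Then $1\le r\le b$, $Wrb^2\le L'$, $W+r+3\le X$ and $r+1\le d$. Moreover, $J=Wrb\le L'\le T/4$, and
$$J\ge\tfrac12\sqrt{L'Wr}=\Omega\big(\min\{L',\sqrt{L'Xd},\,L'^{2/3}X^{1/3}\}\big).$$
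Lemma C.1 and (4) complete the proof. $\square$

### C.2 AUXILIARY LEMMAS

**Lemma C.1** (Markovian Gadget). *Let $W\ge1$ and $1\le r\le b$ be integers with $Wrb^2\le\kappa L/\log^2L$, and let $J=Wrb\le T/4$. There is a gadget of width $W+r+3$ and branching $r+1$ in which $\Pi_{\mathsf M}$ controls at least $J/4$ of the sets $I_j$.*

*Proof.* **Labels.** Identify the label $(cr+i)b+s$ with the triple $(c,i,s)$, where $0\le c<W$, $0\le i<r$ and $0\le s<b$. Call it *good* if $i\ge\lfloor r/2\rfloor$ and $s\ge\lfloor b/2\rfloor$. At least $J/4$ labels are good. The blank label triggers none of the label-dependent moves below.

**Construction.** The states of a layer are an *idle* state, $r$ *tags*, $W$ *counters* and the absorbing states $\pm1$. The trajectory starts idle. Unless a move is specified, a state passes to its copy in the next layer. Set
$$\tau=\lceil8W\log(16LW)\rceil,\qquad R=\lceil1088\,r\log(16b)\rceil .$$

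The gadget is a sequence of *calls*. Each call occupies its own block of layers and is addressed to the idle state or to one tag. Its first layer moves the addressed state to counter $0$. The next $\tau$ layers form a *climb*, in which counter $c$ moves to $c+1$ whenever the drawn label has first digit greater than $c$. The call then continues in one of three ways.

- **Listen$(s)$**, addressed to idle. For $Wb$ layers, counter $c$ moves to tag $i$ if the label is $(c,i,s)$. One more layer returns all counters to idle.
- **Check$(i)$**, addressed to tag $i$. For $W$ layers, counter $c$ moves to idle if the label is $(c,i',s')$ for some $i'>i$ and some $s'$. One more layer returns all counters to tag $i$.
- **Decide$(i,s)$**, addressed to tag $i$. In one layer, each counter $c$ is a switch, called the switch of $(c,i,s)$.

For $s=b-1,\dots,0$ in this order, *stage* $s$ has three parts.

1. *Search:* $R$ rounds, each consisting of Listen$(s)$, Check$(0)$, …, Check$(r-1)$.
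2. *Purge:* $R$ rounds, each consisting of Check$(0)$, …, Check$(r-1)$.
3. *Decision:* Decide$(0,s)$, …, Decide$(r-1,s)$.

A last layer sends every state other than $-1$ to $+1$.

The width and branching are as claimed. Since $r\le b$ and $W,b\le L$, the length is
$$\mathcal O\big(bR(Wb+r\tau)\big)=\mathcal O(Wrb^2\log^2L),$$
which is at most $L/2$ for small enough $\kappa$.

Actions matter only at switches, and different labels have different switches. Fix a good label $(c^\star,i^\star,s^\star)$ and let $\nu$ satisfy (3) for it. It suffices to show that the trajectory reaches the switch of this label with probability at least $3/4$.

**Climbs succeed.** Each first digit $c\le c^\star$ is shared by at least $i^\star b+s^\star+1\ge rb/2$ labels in the support, so it has probability at least $1/(8W)$. The counter never exceeds $c^\star$. At distance $k$ below $c^\star$, it advances with probability at least $k/(8W)$. The expected distance therefore shrinks by a factor $1-1/(8W)$ per layer, and a climb ends below $c^\star$ with probability at most $We^{-\tau/(8W)}\le1/(16L)$.

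There are fewer than $L$ calls. At a cost of $1/16$ in probability, we may thus analyze the coupled process in which every climb ends at $c^\star$.

**False tags are removed.** Call a tag $i<i^\star$ *false*. In a stage $s>s^\star$, Listen can produce only false tags. In stage $s^\star$ it can also produce $i^\star$, which no Check removes.

For a false tag $i$, at least $(i^\star-i-1)b+s^\star+1\ge(i^\star-i)b/2$ labels in the support trigger removal. Their total probability is at least $(i^\star-i)/(8Wr)$. One call to Check$(i)$ therefore removes the tag with probability at least
$$1-e^{-(i^\star-i)/(8r)}\ge\frac{i^\star-i}{16r}.\tag{5}$$
A purge ends on a false tag with probability at most $e^{-R/(16r)}\le1/(16b)$. So, except with probability $1/16$, the trajectory is idle during the decision part of every stage $s>s^\star$, and it enters stage $s^\star$ idle.

**The true tag is found.** Suppose stage $s^\star$ starts idle, and let $\beta=\sum_{i\le i^\star}\nu(c^\star,i,s^\star)\le r/J=1/(Wb)$. A call to Listen that starts idle produces tag $i$ with probability
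$$p_i=\nu(c^\star,i,s^\star)\sum_{k=0}^{Wb-1}(1-\beta)^k .$$
The sum lies in $[Wb/2,Wb]$, because $(1-\beta)^k\ge1-k/(Wb)$. By (3), $p_{i^\star}\ge1/(8r)$ and $p_i\le1/r$ for all $i$.

Imagine that the search continues until it finds $i^\star$. Split it into *trials*, starting a new trial at each round that begins idle. The trials are independent and identically distributed, and each finds $i^\star$ with probability at least $1/(8r)$. By (5), the expected number of rounds in a trial is at most
$$1+\sum_{i<i^\star}\frac1r\cdot\frac{16r}{i^\star-i}\le17(1+\log r).$$
By Wald's identity, the search takes at most $136\,r(1+\log r)\le R/8$ rounds in expectation. By Markov's inequality, it finds $i^\star$ within $R$ rounds except with probability $1/8$. This tag survives the purge, and Decide$(i^\star,s^\star)$ leads to the required switch.

The total failure probability is at most $1/16+1/16+1/8=1/4$. $\square$

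## D THEORETICAL ANALYSIS WITH GENERIC SMOOTHING FUNCTIONS AND WITH BANDIT FEEDBACK

### D.1 MAIN RESULTS

*Proof of Theorem 6.1.* By (2), both sums in Lemma 4.1 are at most $LD/2\le T$. Optimizing $\eta$ gives the upper bound.

For the lower bound, the trivial gadget suffices if $\kappa DL/\log^2L<2$. Otherwise let $K=2^h$ be the largest power of two not exceeding $\kappa DL/\log^2L$. Split time into phases $j=0,\dots,K-1$ of $\lfloor T/K\rfloor$ episodes. The model is constant within a phase, and leftover episodes repeat the last model.

**Turning probabilities.** Take a complete binary tree of depth $h$. Assign to phase $j$ the root-to-leaf path given by the binary digits of $j$, least significant first (the classical bit-reversal order). An internal node $v$ at depth $k$ lies on this path once every $2^k$ phases, and on these visits the path turns alternately left and right.

Let $\epsilon_k=D2^k/(2K)$. Define $\epsilon_v(j)=0$ at visits that turn left and $\epsilon_v(j)=\epsilon_k$ at visits that turn right. Interpolate linearly between visits, and keep $\epsilon_v$ constant before the first visit and after the last. Then $|\epsilon_v(j+1)-\epsilon_v(j)|\le D/(2K)$ for all $v$ and $j$.

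**Construction.** Give each node a block of layers, in preorder. The block of an internal node $v$ at depth $k$ starts with $\lceil\log(4h)/\epsilon_k\rceil$ layers. In each of them, state $v$ moves to its right child with probability $\epsilon_v(j)$ and otherwise stays. One more layer moves $v$ to its left child. The block of a leaf is a single layer in which that leaf is a switch. All other states wait.

A layer needs only the current node, at most $h$ waiting right children, and $\pm1$. So the width is at most $h+3\le X$, and the branching is $2$. The length is at most $2hK\log(4h)/D+3K\le L/2$. Each change of phase adds at most $D/K$ to $\overline D$, so $\overline D\le D$.

**Control.** In phase $j$, each required left turn is taken with certainty, and each required right turn is missed with probability at most $1/(4h)$. The trajectory thus reaches the leaf of $j$ with probability at least $3/4$. Hence $\Pi_{\mathsf M}$ controls the $K$ phases, and Lemma 5.1 gives $\mathfrak R_{\mathsf H}\ge\mathfrak R_{\mathsf M}=\Omega(L\sqrt{KT})$. $\square$

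*Proof of Theorem 6.2.* Let two disjoint paths run through layers $1,\dots,L-1$, with actions having no effect on transitions. For $t\le C$, the model $P_t$ sends $x_0$ to the first path if $t$ is odd and to the second if $t$ is even. For $t>C$, set $P_t=\overline P_C$ and $\ell_t=0$.

For $t\le C$, let $\beta_t$ be the probability that $\overline P_t$ gives to the path not used by $P_t$. Then $\beta_t\le1/2$, with equality for even $t$. Hence $\overline C=2\sum_{t\le C}\beta_t\in[C/2,C]$.

Draw $a^\star$ uniformly from two actions. For $t\le C$, put loss $\mathbb 1\{a\ne a^\star\}$ on the unused path and loss zero elsewhere. The learner's observations are independent of $a^\star$, so its expected smoothed loss is at least $\sum_{t\le C}\beta_t(L-1)/2=(L-1)\overline C/4$. The policy that always plays $a^\star$ has loss zero. One of the two values of $a^\star$ therefore gives the required instance. $\square$

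### D.2 INSTRUMENTAL LEMMAS

*Proof of Lemma 5.1.* Extend the states $y=\pm1$ by two disjoint paths through layers $L_0,\dots,L-1$, and let $H=L-L_0\ge L/2$. For $t\in\bigcup_jI_j$, draw independent uniform signs $\xi_t$ and put loss $(1-\xi_ty)/2$ on every state of path $y$. All other losses are zero.

Let $\mu_t(\pi)$ be the expectation of $x_{L_0}$ under $\mathbb P^{\overline P_t,\pi}$. The smoothed loss of $\pi$ in such an episode is $H(1-\xi_t\mu_t(\pi))/2$. Since $\xi_t$ is independent of $\pi_t$, we have $\mathbb E[\xi_t\mu_t(\pi_t)]=0$.

Let $\sigma_j$ be the sign of $S_j=\sum_{t\in I_j}\xi_t$, with ties broken by independent fair coins. For $t\in I_j$, symmetry gives $\mathbb E[\xi_t\mid\sigma]=\sigma_j\mathbb E|S_j|/n$, and control gives $\sigma_j\mu_t(\pi_\sigma)\ge1/2$. By Khintchine's inequality, $\mathbb E|S_j|\ge\sqrt{n/2}$. The expected smoothed regret against $\pi_\sigma$ is therefore
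$$\frac H2\sum_j\sum_{t\in I_j}\mathbb E[\xi_t\mu_t(\pi_\sigma)]\ge\frac H4K\sqrt{n/2}\ge\frac{LK\sqrt n}{12}.$$
Some fixed realization of the signs attains this bound. $\square$
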